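# A corrected diffusion approximation for the limit of stochastic gradient descent without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a constant learning rate, stochastic gradient descent without replacement or reshuffling (SGDo) settles on a cycle. For linear regression, Ankirchner and Perko computed the limiting law of a continuous-time model of SGDo driven by epoched Brownian motion. We determine the law of the limit cycle of the algorithm itself, with a non-asymptotic error bound. The dimension may be proportional to the sample size, the learning rate may be any fixed fraction of the stability threshold, and the condition number of the features is unrestricted. In this generality the original model predicts the wrong variance. It becomes asymptotically exact once its noise level is increased and its epoch length is replaced by the root of a scalar equation. We deduce a formula for the test error, the efficiency of the averaged iterate, and a necessary and sufficient condition for the original variance formula to hold.

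**Keywords.** Stochastic gradient descent; epoched Brownian motion; limit cycle; high-dimensional regression; Berry–Esseen bound.

# 1 Introduction

Let $(x_0,y_0),\dots,(x_{N-1},y_{N-1})\in\mathbb R^d\times\mathbb R$ be an i.i.d. sample from the linear model
$$y=\theta^Tx+\varepsilon .$$
The noise $\varepsilon$ is centered, independent of $x$, and has variance $\sigma_\varepsilon^2\in(0,\infty)$. The matrix $\kappa=\mathbb E[xx^T]$ is positive definite. SGDo with learning rate $h>0$ passes through the sample repeatedly in the same order:
$$\chi_{n+1}=\chi_n-h\,x_n(x_n^T\chi_n-y_n),\tag{1.1}$$
where data indices are read modulo $N$. When (1.1) is stable, it approaches a *limit cycle*
$$\chi^*_k=\lim_{m\to\infty}\chi_{mN+k},\qquad k=0,\dots,N-1 .$$
We ask how this estimator of $\theta$ is distributed.

Given a $d$-dimensional Brownian motion $W$, the $T$-*epoched Brownian motion* is $\hat W^T_t=W_{t-\lfloor t/T\rfloor T}+\lfloor t/T\rfloor W_T$. Ankirchner and Perko [2] model (1.1) by
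$$dX_t=-\kappa(X_t-\theta)\,dt+\sqrt{h\sigma_\varepsilon^2\kappa}\;d\hat W^{Nh}_t .\tag{1.2}$$
Part (a) of their main theorem states that $X_t$ converges in law to
$$\mathcal N\Big(\theta,\ \tfrac12\sigma_\varepsilon^2h\coth(Nh\kappa/2)\Big).\tag{1.3}$$
Part (b) gives the covariance $\sigma_\varepsilon^2\kappa^{-1}/N$ for a vanishing learning rate. Both statements concern the model, and they leave open its precise relation to the algorithm. For suitable vanishing learning rates the algorithm is known to converge to the ordinary least squares (OLS) estimator [11]. We therefore concentrate on constant rates.

Our Theorem 2.1 describes the whole cycle $\chi^*$ of the algorithm. It shows that (1.3) has to be replaced by
$$\mathcal N\Big(\theta,\ \frac{\sigma_\varepsilon^2h}{2-h\operatorname{tr}\kappa}\coth(\tau\kappa/2)\Big),\qquad\text{where}\quad\frac\tau h+\operatorname{tr}\big[\tau\kappa(e^{\tau\kappa}-1)^{-1}\big]=N.\tag{1.4}$$
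The two formulas agree asymptotically exactly when $d/N\to0$ and $h\operatorname{tr}\kappa\to0$.

Perko has since extended the continuous-time model to strongly convex objectives and other shuffling schemes, with almost sure convergence rates [15]. He also obtained epoched Brownian motions as scaling limits of shuffled random walks [14]. For the discrete algorithm, Qi, Wang and Wang [16] and Gao et al. [9] study the asymptotic law of the limit for fixed mini-batches in fixed dimension. Lok, Sonthalia and Rebrova [10] describe the mean iterate under random reshuffling, whose limit also depends on the learning rate.

In high dimensions, Berry–Esseen bounds are available for one-pass SGD [1], and mean-field limits for independently drawn batches [8]. Two works on fixed data orders are closest to ours. De Sa et al. [7] compute how the initial error of shuffle-once Kaczmarz decays over the epochs when $d$ and $N$ are proportional. Yang, Miao and Bordelon [21] derive dynamical mean-field equations whose cross-epoch response describes the same feedback as our equation for $\tau$. The error bound they prove for these equations concerns a fixed number of steps and large batches. To our knowledge, no earlier theorem gives the law of the limit of (1.1) after infinitely many epochs when $d$ is proportional to $N$.

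# 2 Main result

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|e|_\kappa^2=e^T\kappa e$. Scalars are identified with multiples of the identity. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\kappa$, with eigenvalues $\lambda_1,\dots,\lambda_d$.

We first explain the two corrections informally. Step $j$ multiplies the error by $A_j=1-hx_jx_j^T$ and injects noise with covariance
$$\sigma_\varepsilon^2h^2x_jx_j^T=\frac{\sigma_\varepsilon^2h}{2-h|x_j|^2}\,(1-A_j^2).$$
Since $h|x_j|^2\approx h\operatorname{tr}\kappa$, the balance of noise and contraction is governed by
$$h_*:=\frac{h}{1-\frac12h\operatorname{tr}\kappa}.$$

Moreover, when $x_j$ is used again, the iterate still carries the earlier updates made with $x_j$. Suppose that one epoch contracts by $e^{-\tau\kappa}$ on average. Then these updates add $\sum_{m\ge1}x_j^Te^{-m\tau\kappa}x_j\approx\operatorname{tr}[\kappa(e^{\tau\kappa}-1)^{-1}]$ to the inverse learning rate. Equating the resulting rate with $\tau/N$ gives the equation in (1.4), which is equivalent to
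$$\frac{\tau}{h_*}+\operatorname{tr}\Big[\frac{\tau\kappa}2\coth\frac{\tau\kappa}2\Big]=N.\tag{2.1}$$

Let $d<N$ and $h\operatorname{tr}\kappa<2$. The left side of (2.1) increases continuously from $d$ to $\infty$, so there is a unique root $\tau>0$. The two forms of the equation give
$$(N-d)h\le\tau\le\min\{Nh,\ (N-d)h_*\}.\tag{2.2}$$

The corrected diffusion approximation is
$$dX_t=-\kappa(X_t-\theta)\,dt+\sqrt{h_*\sigma_\varepsilon^2\kappa}\;d\hat W^{\tau}_t ,\tag{2.3}$$
solved pathwise. Put $\gamma_*=\tau/N$ and $X^*_k=\lim_{m}X_{m\tau+k\gamma_*}$. By variation of constants, $X^*$ is the $N$-periodic solution of
$$X^*_{k+1}-\theta=e^{-\gamma_*\kappa}(X_k^*-\theta)+\zeta_k,\tag{2.4}$$
where $\zeta_0,\dots,\zeta_{N-1}$ are i.i.d. $\mathcal N\big(0,\frac12\sigma_\varepsilon^2h_*(1-e^{-2\gamma_*\kappa})\big)$.

We compare $\chi^*$ and $X^*$ through linear statistics $\langle v,\chi^*\rangle=\sum_kv_k^T\chi^*_k$, where $v\in(\mathbb R^d)^N$ is deterministic and nonzero. The variance of $\langle v,X^*\rangle$ is a sum of $N$ contributions, one from each $\zeta_k$. Let $\ell(v)$ be the largest contribution divided by the sum.

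Fix $K\ge1$ and $\delta\in(0,1)$, and put $z_j=\kappa^{-1/2}x_j$. We assume:

**(A1)** $\|z_0^TBz_0-\operatorname{tr}B\|_{L^p}\le p^K\|B\|_F$ for all symmetric $B$ and all $p\ge2$.

**(A2)** $d\le(1-\delta)N$ and $h\operatorname{tr}\kappa\le2-\delta$.

By the Hanson–Wright inequality [17], (A1) holds for example if $z_0$ has independent centered sub-Gaussian coordinates, with $K$ depending only on their sub-Gaussian norm. The small parameter is
$$\rho:=\frac1N+h\|\kappa\| .$$

**Theorem 2.1.** *There is a constant $C=C(K,\delta)$ with the following property. Put $\Lambda=(2\log N)^C$, and assume (A1), (A2) and $\Lambda\rho\le1$.*

*(a) With probability at least $1-N^{-10}$ over the features, SGDo converges geometrically to a limit cycle $\chi^*$ that does not depend on $\chi_0$. (Otherwise we set $\chi_k^*=\theta$.)*

*(b) For every $v\ne0$ there is an event $G$, determined by the features and of probability at least $1-N^{-10}$, such that $\mathbb E[\chi^*_k\,|\,x]=\theta$ on $G$ for all $k$, and*
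$$\mathbb E\bigg[1_G\Big(\frac{\operatorname{Var}[\langle v,\chi^*\rangle\,|\,x]}{\operatorname{Var}\langle v,X^*\rangle}-1\Big)^2\bigg]\le\Lambda\,(\rho+\ell(v)).$$

*(c) If $\mathbb E|\varepsilon|^3<\infty$, then for every $v\neq0$*
$$\sup_{r\in\mathbb R}\big|\mathbb P(\langle v,\chi^*\rangle\le r)-\mathbb P(\langle v,X^*\rangle\le r)\big|\le\frac{\mathbb E|\varepsilon|^3}{\sigma_\varepsilon^3}\sqrt{\Lambda\,(\rho+\ell(v))}.$$

*For a single iterate, $\langle v,\chi^*\rangle=e^T\chi_k^*$, we have $\ell(v)\le2\rho$, and $X_k^*$ has the law (1.4). For the cycle average, $v_k=e/N$ for all $k$, we have $\ell(v)=1/N$ and*
$$\operatorname{Var}\langle v,X^*\rangle=\frac{\sigma_\varepsilon^2h_*}{2N}\,e^T\coth\Big(\frac{\tau\kappa}{2N}\Big)e=\frac{\sigma_\varepsilon^2h_*}{\tau}\,e^T\kappa^{-1}e\,\big(1+\mathcal O(\rho^2)\big).$$

The errors are relative and hold in every direction $e$. They do not involve the smallest eigenvalue of $\kappa$, and no lower bound on $h$ is needed. As $h\downarrow0$ we have $\tau\sim(N-d)h$, so the covariance in (1.4) tends to $\sigma_\varepsilon^2\kappa^{-1}/(N-d)$, while $\chi_k^*$ tends to the OLS estimator [5]. This is the high-dimensional counterpart of part (b) of the theorem in [2].

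The thresholds in (A2) cannot be raised. If $d>N$, the limit depends on $\chi_0$. If $h\operatorname{tr}\kappa\ge2+\delta$ and $\Lambda\rho\le1$, then (A1) gives $h|x_j|^2>2$ for all $j$ with high probability. In that case $|\det(A_{N-1}\cdots A_0)|>1$ and (a) fails.

The power of $\rho$ in (b) cannot be improved either. For Gaussian features, $d=1$ and $h\downarrow0$, the conditional variance tends to $\sigma_\varepsilon^2/\sum_jx_j^2$, whose relative fluctuations have order $N^{-1/2}$.

# 3 Linear recursions with periodic coefficients

In this section the features are fixed, and indices are taken modulo $N$. With $D_j=\frac1h-\frac12|x_j|^2$ we have
$$|A_je|^2=|e|^2-2D_j\,(hx_j^Te)^2 .\tag{3.1}$$
This is the energy relation of adaptive filtering, where the factor $(2-h\operatorname{tr}\kappa)^{-1}$ is classical for fresh data [18]. We assume throughout the section:

**(R)** All $D_j$ are positive, and any $N-1$ of the $x_j$ span $\mathbb R^d$.

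Let $P=A_{N-1}\cdots A_0$ and $Q_k=A_{k+1}\cdots A_{k+N-1}$. By (3.1), a vector whose length is preserved by one of these products is orthogonal to every $x_j$ occurring in it. Hence $\|P\|<1$ and $\|Q_k\|<1$. In particular, SGDo converges geometrically to the unique periodic solution of
$$\chi^*_{j+1}-\theta=A_j(\chi^*_j-\theta)+hx_j\varepsilon_j .\tag{3.2}$$

Given $v$, let $u$ and $w$ be the unique periodic solutions of
$$u_{j-1}=A_ju_j+v_j,\qquad w_j=A_{j-1}w_{j-1}+v_j .\tag{3.3}$$
Define
$$b_j=hx_j^Tu_j,\qquad a_j=hx_j^Tw_j,\qquad\Psi=\Psi(v)=\sum_j\big(v_j^Tu_{j-1}-\tfrac12|v_j|^2\big).$$
For every periodic sequence $r$, summation by parts gives
$$\sum_jv_j^Tr_{j-1}=\sum_jw_j^T(r_{j-1}-A_jr_j).\tag{3.4}$$

The first lemma ties the conditional variance, which is quadratic in $u$, to $\Psi$, which is affine in $u$.

**Lemma 3.1.** *We have $\langle v,\chi^*-\theta\rangle=\sum_jb_j\varepsilon_j$ and $\Psi=\sum_jD_jb_j^2=\sum_jD_ja_j^2$.*

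*Proof.* For the first claim, insert $v_j=u_{j-1}-A_ju_j$, sum by parts and use (3.2). By (3.1),
$$|u_{j-1}-v_j|^2=|u_j|^2-2D_jb_j^2 .$$
Summing over a period gives $\Psi=\sum_jD_jb_j^2$. In the same way, $\sum_jD_ja_j^2=\sum_j(v_j^Tw_j-\frac12|v_j|^2)$. This equals $\Psi$ by (3.4) with $r=u$. □

A superscript $(k)$ means that $x_k$ has been replaced by $0$. The recursions remain uniquely solvable, so the identities for $\Psi$ also apply to $\Psi^{(k)}$. Let $e[k]$ denote the sequence with $v_k=e$ and $v_j=0$ for $j\ne k$. Put
$$M_k=Q_k(1-Q_k)^{-1},\qquad\vartheta_k=\frac1h+x_k^TM_kx_k .$$

**Lemma 3.2.** *For $v=e[k]$,*
$$u_k^{(k)}=M_ke,\qquad\Psi^{(k)}=e^T(M_k+\tfrac12)e\ge0.\tag{3.5}$$
*In particular $\vartheta_k\ge D_k$. For every $v$,*
$$u_k=u_k^{(k)}-b_kM_kx_k,\qquad\vartheta_kb_k=x_k^Tu_k^{(k)},\qquad\Psi-\Psi^{(k)}=-a_k\,x_k^Tu_k^{(k)}.\tag{3.6}$$

*Proof.* For $v=e[k]$ we have $u^{(k)}_{k-1}=u^{(k)}_k+e$ and $u^{(k)}_k=Q_ku^{(k)}_{k-1}$. Together with Lemma 3.1 this gives (3.5).

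For general $v$, the difference $r=u-u^{(k)}$ solves the first recursion in (3.3), with $x_k$ removed and with source $(-b_kx_k)[k]$. So (3.5) gives the first identity in (3.6). Multiplying it by $x_k^T$ gives the second. Finally, $r_{j-1}-A_jr_j$ vanishes for $j\ne k$ and equals $-hx_kx_k^Tu_k^{(k)}$ for $j=k$. Now apply (3.4). □

For $\gamma>0$, let $\bar u,\bar w,\bar\Psi$ be the deterministic quantities obtained by replacing every $A_j$ with $\bar A=e^{-\gamma\kappa}$. The proof of Lemma 3.1 shows that
$$\bar\Psi=\tfrac12\sum_j\bar u_j^T(1-\bar A^2)\bar u_j=\tfrac12\sum_j\bar w_j^T(1-\bar A^2)\bar w_j .\tag{3.7}$$
Put $\ell_\gamma(v)=\max_j\bar u_j^T(1-\bar A^2)\bar u_j/(2\bar\Psi)$. For $\gamma=\gamma_*$, summation by parts in (2.4) gives $\langle v,X^*-\theta\rangle=\sum_j\bar u_j^T\zeta_j$. Hence
$$\operatorname{Var}\langle v,X^*\rangle=\sigma_\varepsilon^2h_*\bar\Psi,\qquad\ell(v)=\ell_{\gamma_*}(v).\tag{3.8}$$

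For $v=e[k]$ we have $\bar u_{k-1-n}=\bar A^n(1-\bar A^N)^{-1}e$ for $0\le n<N$. Therefore
$$\bar\Psi(e[k])=\tfrac12e^T\coth(N\gamma\kappa/2)\,e,\qquad\ell_\gamma(e[k])\le\max_i\frac{1-e^{-2\gamma\lambda_i}}{1-e^{-2N\gamma\lambda_i}}\le\frac1N+2\gamma\|\kappa\|.\tag{3.9}$$
For $v_k\equiv e/N$ we have $\bar u_j\equiv(1-\bar A)^{-1}e/N$. Since $\gamma_*\le h$, these formulas prove the last paragraph of Theorem 2.1.

**Lemma 3.3.** *Let $r=u-\bar u$ and $f_j=(1-\bar A)\bar u_j$. Then $r_j-r_{j-1}=b_jx_j-f_j$ and*
$$\Psi=\sum_jb_jx_j^T\bar u_j+\sum_jf_j^Tr_{j-1}-\tfrac12\sum_j|f_j|^2.\tag{3.10}$$
*The same holds with $x_k$ replaced by $0$. Furthermore, $\Psi-\bar\Psi=R_1+R_2+R_3+R_4$, where*
$$\begin{aligned}R_1&=\sum_j\bar w_j^T(1-\bar A-\gamma\kappa)u_j,&R_2&=-\gamma\sum_jb_j\,\bar w_j^T\kappa M_jx_j,\\R_3&=\sum_j(\gamma\vartheta_j-1)\,b_j\,x_j^T\bar w_j,&R_4&=\gamma\sum_j\bar w_j^T(\kappa-x_jx_j^T)u_j^{(j)}.\end{aligned}$$

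*Proof.* Subtracting the recursions gives $r_{j-1}-f_j=r_j-b_jx_j$. Take squared norms and sum over a period. Since $x_j^Tr_j=b_j/h-x_j^T\bar u_j$, Lemma 3.1 yields (3.10).

The analogue of (3.4) for $\bar w$ gives
$$\Psi-\bar\Psi=\sum_j\bar w_j^T(r_{j-1}-\bar Ar_j)=\sum_j\bar w_j^T\big((1-\bar A)u_j-b_jx_j\big).$$
By (3.6) we may substitute $\gamma\kappa u_j=\gamma\kappa u_j^{(j)}-\gamma b_j\kappa M_jx_j$ and $b_jx_j=\gamma x_jx_j^Tu_j^{(j)}-(\gamma\vartheta_j-1)b_jx_j$. □

# 4 Proof of the main result

We use the following conventions.

- $a\lesssim b$ means $a\le(2\log N)^cb$ for a constant $c=c(K,\delta)$.
- An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-\omega}$, where $\omega$ can be made as large as desired by enlarging the constants. We only intersect polynomially many such events, so one fixed $\omega$ suffices.
- For deterministic $a$, we write $Y=\mathcal O_2(a)$ if $\mathbb E[1_GY^2]\lesssim a^2$ for an event $G$ that holds w.h.p. Such bounds add, by Minkowski's inequality.
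- A quantity defined by a singular linear system is set to $0$. Thus $u^{(k)}$, $\Psi^{(k)}$ and $M_k$ never depend on $x_k$.

All events in Sections 4.1–4.3 are determined by the features. The constant $C$ in Theorem 2.1 is chosen last. Hence $\rho$, multiplied by any of the logarithmic factors below, is as small as we need. We abbreviate $\rho_v=\rho+\ell_\gamma(v)$.

The theorem will follow from the next proposition.

**Proposition 4.1.** *Condition (R) holds w.h.p. For $\gamma=\gamma_*$ and every $v\ne0$,*
$$\Psi-\bar\Psi=\mathcal O_2(\sqrt{\rho_v}\,\bar\Psi),\qquad\text{and w.h.p.}\quad\max_jb_j^2\lesssim h\rho_v\bar\Psi .$$

Its proof follows the leave-one-out method of random matrix theory [3]. The main difficulty is to control the solutions of (3.3) without regularization and without reference to the condition number. This is done in Lemma 4.3.

We record some tools. Suppose a matrix $B$ and a vector $e$ are functions of $(x_i)_{i\ne j}$. By (A1) and Markov's inequality with $p$ of order $\log N$, w.h.p.
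$$|x_j^TBx_j-\operatorname{tr}\kappa B|\lesssim\|\kappa^{1/2}(B+B^T)\kappa^{1/2}\|_F,\qquad|x_j^Te|\lesssim|e|_\kappa .\tag{4.1}$$
We have $\|\kappa\|_F^2\le\|\kappa\|\operatorname{tr}\kappa\le2\rho/h^2$ and $h\le h_*\le2h/\delta$. Taking $B=1$ in (4.1) therefore gives, w.h.p. for all $j$,
$$|h_*D_j-1|\lesssim\sqrt\rho,\qquad\frac\delta{4h}\le D_j\le\frac1h,\qquad|x_j|^2\le\frac2h .\tag{4.2}$$

Next, let $Z_j$ be independent symmetric random matrices, bounded above, and let $H$ be deterministic and symmetric. Iterating [20, Corollary 3.3] gives
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_jZ_j\Big)\le\operatorname{tr}\exp\Big(H+\sum_j\log\mathbb Ee^{Z_j}\Big).\tag{4.3}$$
If $0\preceq Y_j\preceq L$, then $\mathbb Ee^{Y_j/L}\preceq1+2\,\mathbb EY_j/L$. For independent $Y_j$ of dimension at most $N$, (4.3) thus yields the matrix Chernoff bound
$$\Big\|\sum_jY_j\Big\|\lesssim\Big\|\sum_j\mathbb EY_j\Big\|+L\quad\text{w.h.p.}\tag{4.4}$$

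## 4.1 Recovering a path from its observations

The first lemma bounds the smallest eigenvalue of a sample covariance matrix whose samples are not identically distributed. Its proof adapts the barrier potentials of [4, 12, 19]. A related exchange of deterministic terms for samples is used in [6]. Put $\beta=\delta/16$.

**Lemma 4.2.** *Let $E_0,\dots,E_{N-1}\in\mathbb R^{d\times p}$ be deterministic, with $p\le N$. Put $\xi_j=E_j^Tz_j$ and $\Gamma_j=E_j^TE_j$. Suppose that $\operatorname{tr}\Gamma_j\le1-8\beta$ and $\|\Gamma_j\|\le\rho$ for all $j$. Let $J_1,J_2$ be disjoint index sets with*
$$\sum_{j\in J_1}\Gamma_j\succeq1-2\beta,\qquad\sum_{j\in J_2}\Gamma_j\succeq\beta/2 .$$
*Then w.h.p. $|c|^2\lesssim\sum_{j\in J_1\cup J_2}(\xi_j^Tc)^2$ for all $c\in\mathbb R^p$.*

*Proof.* Put $s=\beta/(1+4^K)$, $L=(\omega+1)s^{-1}\log N$ and $\eta=\beta/(8L)$. Let $S_a=\sum_{j\in J_a}\xi_j\xi_j^T$ for $a=1,2$.

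*Step 1: w.h.p. $\operatorname{tr}[\Gamma_j(S_1+\eta)^{-1}]\le1/\beta$ for all $j$.* Start from $B_0=\eta+\beta\sum_{k\in J_1}\Gamma_k$, and replace the terms $\beta\Gamma_k$ by $\xi_k\xi_k^T$ one at a time. This gives matrices $B_0,B_1,\dots$, the last of which is $S_1+\eta$. Let $\Phi_j(n)=\operatorname{tr}(\Gamma_jB_n^{-1})$. Then
$$\Phi_j(0)\le\frac{1-8\beta}{\beta(1-2\beta)}\le\frac1\beta-6 .$$

Condition on the first $n$ replacements, and suppose that $\max_j\Phi_j(n)\le1/\beta-5$. Let $k$ be the next index, and put
$$H=(B_n-\beta\Gamma_k)^{-1}\preceq1/\eta,\qquad m_j=\operatorname{tr}(\Gamma_jH\Gamma_kH)\le\rho/\eta^2 .$$
We have $H\preceq B_n^{-1}+\beta H\Gamma_kH$. With $Y=\xi_k^TH\Gamma_jH\xi_k$ and $q=\xi_k^TH\xi_k$, the Sherman–Morrison formula gives
$$\Phi_j(n+1)-\Phi_j(n)\le\beta m_j-\frac Y{1+q}.$$
Here $\mathbb EY=m_j$ and $\mathbb Eq\le\Phi_k(n)+\beta m_k\le1/\beta-4$. By (A1), $\operatorname{Var}Y\le4^Km_j^2$ and $\operatorname{Var}q\le4^Km_k$. As $\rho/\eta^2$ is small, it follows that $\mathbb E[Y(1+q)]\le m_j(1/\beta-2)$. Cauchy–Schwarz then gives
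$$\mathbb E\frac Y{1+q}\ge\frac{m_j}{1/\beta-2}\ge(\beta+2\beta^2)m_j .$$
Take $t=2\beta^2\eta^2/(4^K\rho)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb E\,e^{t(\Phi_j(n+1)-\Phi_j(n))}\le\exp\big(-2\beta^2tm_j+4^Kt^2m_j^2\big)\le1 .$$
So each $e^{t\Phi_j}$ is a supermartingale when stopped at the first time that $\max_j\Phi_j$ exceeds $1/\beta-5$. This time occurs with probability at most $Ne^{-t}$, which proves Step 1.

*Step 2: removing $\eta$.* Condition on $(\xi_j)_{j\in J_1}$ in the event of Step 1. Put $B=S_1+\eta$ and $Y_j=B^{-1/2}\xi_j\xi_j^TB^{-1/2}$ for $j\in J_2$. By Cauchy–Schwarz and (A1),
$$\mathbb EY_j^2=\mathbb E[(\operatorname{tr}Y_j)Y_j]\preceq(1+4^K)\,(\mathbb E\operatorname{tr}Y_j)\,\mathbb EY_j\preceq s^{-1}\mathbb EY_j .$$
Hence $\log\mathbb Ee^{-sY_j}\preceq-\frac s2\mathbb EY_j$, and (4.3) gives
$$\mathbb E\operatorname{tr}\exp\Big(s\sum_{j\in J_2}\big(\tfrac12\mathbb EY_j-Y_j\big)\Big)\le N .$$
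So w.h.p. $\sum_{J_2}(\frac12\mathbb EY_j-Y_j)\preceq L$. Multiplying by $B^{1/2}$ on both sides gives $\beta/4\preceq S_2+L(S_1+\eta)$. By the choice of $\eta$, and since $L\ge1$, we conclude that $S_1+S_2\succeq\eta$. □

For a path $r=(r_0,\dots,r_{N-1})$ define the norm
$$\|r\|_*^2=h\sum_j|r_j|_\kappa^2+\frac h\rho\max_j|r_j|_\kappa^2 .$$

**Lemma 4.3.** *W.h.p. the following holds simultaneously for all $k$, all $b_j\in\mathbb R$, all $g_j\in\mathbb R^d$, and all paths satisfying $r_j-r_{j-1}=b_jx_j+\kappa^{1/2}g_j$ for $1\le j\le N-1$:*
$$\|r\|_*^2\lesssim h\sum_{j\ne k}(x_j^Tr_j)^2+\mathcal E,\qquad\text{where}\quad\mathcal E=\frac1h\sum_j(b_j^2+|g_j|^2).$$
*The same is true after any cyclic shift of the indices.*

*Proof.* We freeze each eigencoordinate of $r$ on blocks of suitable length, and apply Lemma 4.2 to the frozen path.

*Step 1: blocks.* Let $\bar n=\lceil\log_2N\rceil$. For $0\le n\le\bar n$, partition $\{0,\dots,N-1\}$ into the intervals that start at the points $\lfloor aN2^{-n}\rfloor$, $0\le a<2^n$. Call this partition $\mathcal D_n$. The partitions are nested, and their blocks have length $\lfloor N2^{-n}\rfloor$ or $\lceil N2^{-n}\rceil$. Let $j(n)$ be the first element of the block of $\mathcal D_n$ containing $j$, so that $j(\bar n)=j$.

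Let $n_i\le\bar n$ be the least $n\ge0$ with $2^n\ge\beta Nh\lambda_i$. Let $\Pi_n$ be the orthogonal projection onto the span of $\{e_i:n_i\le n\}$. Then
$$\frac1{|I|}\le\frac1N+4\beta h\lambda_i\le\rho\quad(I\in\mathcal D_{n_i}),\qquad|I|\,\|\kappa\Pi_n\|\le\frac2{\beta h}\quad(I\in\mathcal D_n,\ n<\bar n).\tag{4.5}$$
Apply (4.4) to $\Pi_nx_jx_j^T\Pi_n1_{\{|x_j|^2\le2/h\}}$ and use (4.2). This gives, w.h.p.,
$$\Big\|\sum_{j\in I}\Pi_nx_jx_j^T\Pi_n\Big\|\lesssim\frac1h\qquad(I\in\mathcal D_n,\ n<\bar n).\tag{4.6}$$

*Step 2: the cost of freezing.* Put $\tilde r_j=\sum_ie_ie_i^Tr_{j(n_i)}$. Telescoping gives
$$r_j-\tilde r_j=\sum_{n<\bar n}\Delta_j^n,\qquad\Delta^n_j=\Pi_n\big(r_{j(n+1)}-r_{j(n)}\big).$$
On a block $I\in\mathcal D_n$, the sequence $\Delta^n$ takes at most one nonzero value $\Delta_I$. This value is a sum of terms $\Pi_n(b_jx_j+\kappa^{1/2}g_j)$ over a subset of $I$. By (4.5) and (4.6),
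$$|\Delta_I|^2\lesssim\frac1h\sum_{j\in I}(b_j^2+|g_j|^2).$$
Using (4.5) and (4.6) again, together with $h\|\kappa\|\le\rho$, we get
$$\|\Delta^n\|_*^2+h\sum_j(x_j^T\Delta_j^n)^2\lesssim\sum_{I\in\mathcal D_n}|\Delta_I|^2\lesssim\mathcal E .$$
There are $\bar n\lesssim1$ levels, so
$$\|r-\tilde r\|_*^2+h\sum_j\big(x_j^T(r_j-\tilde r_j)\big)^2\lesssim\mathcal E.\tag{4.7}$$

*Step 3: the frozen path.* For $i\le d$ and $I\in\mathcal D_{n_i}$, put $c_{i,I}=(\lambda_i|I|)^{1/2}e_i^T\tilde r_j$, where $j$ is any element of $I$. Then $\kappa^{1/2}\tilde r_j=E_jc$, with
$$E_jc=\sum_{(i,I):\,j\in I}|I|^{-1/2}c_{i,I}\,e_i .$$
The matrix $\Gamma_j=E_j^TE_j$ is diagonal with entries $1_{\{j\in I\}}/|I|$. Thus $\sum_j\Gamma_j=1$. By (4.5) and (A2), $\|\Gamma_j\|\le\rho$ and
$$\operatorname{tr}\Gamma_j\le\frac dN+4\beta h\operatorname{tr}\kappa\le1-8\beta .$$
In particular the dimension of $c$, which equals $\sum_j\operatorname{tr}\Gamma_j$, is at most $N$.

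Let $J_2$ consist of the indices $j\ne k$ divisible by $\lceil1/\beta\rceil$, and let $J_1$ consist of the other indices $j\ne k$. Every block $I\in\mathcal D_{n_i}$ has length at least $1/\rho$. So $J_2$ occupies a fraction at least $\lceil1/\beta\rceil^{-1}-2\rho\ge\beta/2$ of it, and $J_1$ a fraction at least $1-\beta-2\rho\ge1-2\beta$. Lemma 4.2 now gives, w.h.p.,
$$\|\tilde r\|_*^2\le2h|c|^2\lesssim h\sum_{j\ne k}(x_j^T\tilde r_j)^2 .$$
Combine this with (4.7), and take a union bound over $k$ and the $N$ cyclic shifts. □

Applied to constant paths, Lemma 4.3 shows that any $N-1$ features span $\mathbb R^d$. Together with (4.2), this proves that (R) holds w.h.p. From now on we work on this event.

## 4.2 A priori bounds and concentration

Call a deterministic $\gamma$ *admissible* if $h\lesssim\gamma\le2h/\delta$. We will use only three such values. For admissible $\gamma$ we have $\gamma\|\kappa\|\le1$, so (3.7) implies
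$$h\sum_j\big(|\bar u_j|_\kappa^2+|\bar w_j|_\kappa^2\big)\lesssim\bar\Psi,\qquad h\max_j|\bar u_j|^2_\kappa\lesssim\ell_\gamma(v)\bar\Psi.\tag{4.8}$$
By (3.9) and $\coth y\le1+1/y$, we also have
$$\rho_{e[k]}\lesssim\rho,\qquad\sum_i\lambda_i\bar\Psi(e_i[k])\le\frac d{N\gamma}+\frac{\operatorname{tr}\kappa}2\lesssim\frac1h .\tag{4.9}$$

**Lemma 4.4.** *Let $\gamma$ be admissible and $v\ne0$. W.h.p.,*
$$\Psi+\frac1h\sum_jb_j^2+h\sum_j|u_j|_\kappa^2\lesssim\bar\Psi,\qquad h\max_j|u_j|_\kappa^2\lesssim\rho_v\bar\Psi,\tag{4.10}$$
*and the same holds with any one $x_k$ replaced by $0$. Moreover, w.h.p. for all $k$,*
$$\|\kappa^{1/2}M_k\kappa^{1/2}\|\lesssim\frac\rho h,\qquad|x_k^TM_kx_k-\operatorname{tr}\kappa M_k|\lesssim\frac{\sqrt\rho}h .\tag{4.11}$$

*Proof.* By Lemma 3.1 and (4.2), $\sum_jb_j^2\lesssim h\Psi$. By (4.1) and (4.8), $h\sum_j(x_j^T\bar u_j)^2\lesssim\bar\Psi$.

Apply Lemma 4.3 to $r=u-\bar u$ with $g_j=-\kappa^{-1/2}f_j$. Here $|g_j|\le\gamma|\bar u_j|_\kappa$ and $x_j^Tr_j=b_j/h-x_j^T\bar u_j$. We obtain $\|r\|_*^2\lesssim\Psi+\bar\Psi$. Cauchy–Schwarz in (3.10) then gives
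$$\Psi\lesssim(\Psi\bar\Psi)^{1/2}+\bar\Psi^{1/2}\|r\|_*\lesssim\big(\bar\Psi(\Psi+\bar\Psi)\big)^{1/2}.$$
Hence $\Psi\lesssim\bar\Psi$ and $\|r\|_*^2\lesssim\bar\Psi$. With (4.8) this proves (4.10). If $x_k$ is replaced by $0$, then $b_k^{(k)}=0$. The same argument applies, because Lemma 4.3 does not use the $k$-th observation.

Next let $v=e[k]$. Apply Lemma 4.3, with $g=0$, to the path $u^{(k)}_k,\dots,u^{(k)}_{k+N-1}$. Simultaneously for all $e$,
$$\frac h\rho\max_j|u_j^{(k)}|_\kappa^2\lesssim\Psi^{(k)}\le e^Tu^{(k)}_{k-1}\le|\kappa^{-1/2}e|\,\max_j|u_j^{(k)}|_\kappa .$$
Since $u^{(k)}_k=M_ke$, the first bound in (4.11) follows.

By (3.5), the matrix $S=\frac12\kappa^{1/2}(M_k+M_k^T+1)\kappa^{1/2}$ is positive semidefinite. The bound just proved gives $\|S\|\lesssim\rho/h$. By (4.9) and (4.10),
$$\operatorname{tr}S=\sum_i\lambda_i\Psi^{(k)}(e_i[k])\lesssim1/h .$$
Thus $\|S\|_F^2\le\|S\|\operatorname{tr}S\lesssim\rho/h^2$, and so $\|2S-\kappa\|_F\lesssim\sqrt\rho/h$. Now (4.1) gives the second bound in (4.11). □

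Let $\mu(v)$ be the smallest median of $\Psi(v)$. It does not depend on $\gamma$. The law of the features is invariant under cyclic shifts, so $\mu_i:=\mu(e_i[k])$ does not depend on $k$. Define
$$\vartheta=\frac1{h_*}+\sum_i\lambda_i\mu_i .$$

**Lemma 4.5.** *For admissible $\gamma$ and $v\ne0$ we have $\Psi-\mu(v)=\mathcal O_2(\sqrt{\rho_v}\,\bar\Psi)$. Moreover, $1/h_*\le\vartheta\lesssim1/h$ and $\vartheta_k-\vartheta=\mathcal O_2(\sqrt\rho/h)$ for all $k$.*

*Proof.* By Lemma 3.1 and (4.2), $\sum_ka_k^2\lesssim h\Psi$. Hence (3.6), (4.1) and Lemma 4.4 give, w.h.p.,
$$\sum_k(\Psi-\Psi^{(k)})^2\le\max_k\big(x_k^Tu_k^{(k)}\big)^2\sum_ka_k^2\lesssim\rho_v\bar\Psi^2.\tag{4.12}$$

Choose $L\lesssim\bar\Psi$ such that $\Psi\in[0,L]$ w.h.p., and let $\varphi$ be the projection of $\mathbb R$ onto $[0,L]$. Then $\mu(v)\in[0,L]$, and $\mu(v)$ is a median of $\varphi(\Psi)$. A median is within one standard deviation of the mean. Since $\Psi^{(k)}$ does not depend on $x_k$, the Efron–Stein inequality gives
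$$\mathbb E\big(\varphi(\Psi)-\mu(v)\big)^2\le2\operatorname{Var}\varphi(\Psi)\le2\sum_k\mathbb E\big(\varphi(\Psi)-\varphi(\Psi^{(k)})\big)^2\lesssim(\rho_v+N^{1-\omega})\bar\Psi^2 .$$
This proves the first claim.

For the remaining claims take $\gamma=h$. The bounds on $\vartheta$ follow from $0\le\mu_i\lesssim\bar\Psi(e_i[k])$ and (4.9). By (3.5) and $1/h_*=1/h-\frac12\operatorname{tr}\kappa$,
$$\vartheta_k-\vartheta=\big(x_k^TM_kx_k-\operatorname{tr}\kappa M_k\big)+\sum_i\lambda_i\big(\Psi^{(k)}(e_i[k])-\mu_i\big).$$
The first term is bounded in (4.11). By (4.12) and the first claim,
$$\Psi^{(k)}(e_i[k])-\mu_i=\mathcal O_2\big(\sqrt\rho\,\bar\Psi(e_i[k])\big).$$
Sum over $i$ and use (4.9). □

## 4.3 Proof of Proposition 4.1

*Step 1: comparison for arbitrary $\gamma$.* We claim that, for every admissible $\gamma$ and every $v\ne0$,
$$|\mu(v)-\bar\Psi|\lesssim\big(\sqrt{\rho_v}+|\gamma\vartheta-1|\big)\bar\Psi.\tag{4.13}$$
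We estimate the four terms of Lemma 3.3. Let $G$ be the intersection of the high-probability events used in these estimates and in Lemma 4.5.

Since $0\preceq\bar A-1+\gamma\kappa\preceq\gamma^2\|\kappa\|\kappa$, the bounds (4.8) and (4.10) give $|R_1|\lesssim\rho\bar\Psi$ on $G$.

By (4.1) and (4.11), $|\bar w_j^T\kappa M_jx_j|\lesssim|M_j^T\kappa\bar w_j|_\kappa\lesssim\frac\rho h|\bar w_j|_\kappa$. Hence, on $G$,
$$|R_2|\lesssim\rho\Big(\sum_jb_j^2\Big)^{1/2}\Big(\sum_j|\bar w_j|^2_\kappa\Big)^{1/2}\lesssim\rho\bar\Psi .$$

By (4.1), $|x_j^T\bar w_j|\lesssim|\bar w_j|_\kappa$. Cauchy–Schwarz, (4.10) and Lemma 4.5 give
$$\mathbb E[1_G|R_3|]\lesssim(h\bar\Psi)^{1/2}\Big(\sum_j|\bar w_j|_\kappa^2\,\mathbb E\big[1_G(\gamma\vartheta_j-1)^2\big]\Big)^{1/2}\lesssim\big(\sqrt\rho+|\gamma\vartheta-1|\big)\bar\Psi .$$

For $R_4$, choose $L\lesssim\bar\Psi$ such that the events $G_j=\{h|u_j^{(j)}|_\kappa^2\le L\}$ contain $G$. Let $R_4'$ be the sum $R_4$ with its $j$-th term multiplied by $1_{G_j}$. Both $G_j$ and $u_j^{(j)}$ are independent of $x_j$, so $\mathbb ER_4'=0$. By (A1) and (4.8), $\|R_4'\|_{L^2}\lesssim\sqrt N\,\bar\Psi$. Therefore
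$$|\mathbb E[1_GR_4]|=|\mathbb E[1_{G^c}R_4']|\lesssim\sqrt{N\,\mathbb P(G^c)}\;\bar\Psi\le\rho\bar\Psi .$$

Thus $|\mathbb E[1_G(\Psi-\bar\Psi)]|$ satisfies the bound in (4.13). By Lemma 4.5, so does $|\mathbb E[1_G(\Psi-\mu(v))]|$. This proves (4.13).

*Step 2: identification of $\vartheta$.* Put
$$F(\gamma)=\frac\gamma{h_*}+\frac\gamma2\operatorname{tr}\big[\kappa\coth(N\gamma\kappa/2)\big].$$
Equation (2.1) says that $F(\gamma_*)=1$. By Lemma 4.5, the value $\gamma_0=1/\vartheta$ is admissible. Apply (4.13) with $\gamma=\gamma_0$ and $v=e_i[0]$. Using (3.9) and (4.9), we get
$$|F(\gamma_0)-1|=|F(\gamma_0)-\gamma_0\vartheta|\le\gamma_0\sum_i\lambda_i\big|\bar\Psi(e_i[0])-\mu_i\big|\lesssim\sqrt\rho .$$
The function $F(\gamma)-\gamma/h_*$ is increasing. Hence $|\gamma_0-\gamma_*|\le h_*|F(\gamma_0)-1|\lesssim h\sqrt\rho$, and so
$$|\gamma_*\vartheta-1|\lesssim\sqrt\rho .$$

*Step 3: conclusion.* By (2.2) we have $\delta h\le\gamma_*\le h$, so $\gamma_*$ is admissible. Lemma 4.5 and (4.13), applied with $\gamma=\gamma_*$, give $\Psi-\bar\Psi=\mathcal O_2(\sqrt{\rho_v}\,\bar\Psi)$.

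Finally, $\vartheta_j\ge D_j\ge\delta/(4h)$. Thus (3.6), (4.1) and Lemma 4.4 give, w.h.p.,
$$b_j^2\lesssim h^2|u_j^{(j)}|_\kappa^2\lesssim h\rho_v\bar\Psi .\qquad\square$$

## 4.4 Proof of Theorem 2.1

Part (a) follows because (R) holds w.h.p.

On that event, Lemma 3.1 shows that $\langle v,\chi^*-\theta\rangle=\sum_jb_j\varepsilon_j$ is conditionally centered, with conditional variance $\sigma_\varepsilon^2\sum_jb_j^2$. By (3.8), the variance ratio in (b) is
$$V=\frac{\sum_jb_j^2}{h_*\bar\Psi}.$$
By Lemma 3.1, (4.2) and (4.10), w.h.p. $|V-\Psi/\bar\Psi|\lesssim\sqrt\rho$. Proposition 4.1 therefore gives $V-1=\mathcal O_2(\sqrt{\rho_v})$. This is (b).

For (c), let $G$ be a high-probability event on which the bound for $V-1$ and the bound for $\max_jb_j^2$ both apply. By Markov's inequality, the complement of $G'=G\cap\{|V-1|\le\frac12\}$ has probability $\lesssim\sqrt{\rho_v}$.

Condition on features in $G'$. By the Berry–Esseen theorem for independent summands, the Kolmogorov distance between the law of $\sum_jb_j\varepsilon_j$ and $\mathcal N(0,V\sigma_\varepsilon^2h_*\bar\Psi)$ is at most
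$$\frac{\mathbb E|\varepsilon|^3}{\sigma_\varepsilon^3}\cdot\frac{\max_j|b_j|}{(\sum_jb_j^2)^{1/2}}\lesssim\frac{\mathbb E|\varepsilon|^3}{\sigma_\varepsilon^3}\sqrt{\rho_v}.$$
This normal law is within Kolmogorov distance $|V-1|$ of $\mathcal N(0,\sigma_\varepsilon^2h_*\bar\Psi)$, which is the law of $\langle v,X^*-\theta\rangle$. Taking expectations proves (c). The last paragraph of the theorem was proved in Section 3. □

# 5 Applications

In this section we consider sequences of problems with $K$ and $\delta$ fixed and $\Lambda\rho\to0$.

## 5.1 Range of validity of the uncorrected model

Along an eigenvector of $\kappa$ with eigenvalue $\lambda$, the ratio of the variances in (1.4) and (1.3) is
$$q(\lambda)=\frac{h_*\coth(\tau\lambda/2)}{h\coth(Nh\lambda/2)}.$$

**Corollary 5.1.** *Formula (1.3) gives the asymptotically correct variance for SGDo, uniformly over directions, if and only if $h\operatorname{tr}\kappa\to0$ and $d/N\to0$.*

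*Proof.* By Theorem 2.1, we must decide when $\max_i|q(\lambda_i)-1|\to0$. The function $\coth y$ decreases and $y\coth y$ increases. So (2.2) gives
$$\frac{h_*}h\le q(\lambda)\le\frac{h_*}h\cdot\frac N{N-d}.$$
This proves sufficiency, and the necessity of $h\operatorname{tr}\kappa\to0$.

The smallest eigenvalue satisfies $\lambda\le\operatorname{tr}\kappa/d$. Using $1/y\le\coth y\le1+1/y$ and (2.2), we find for this eigenvalue
$$q(\lambda)\ge\frac N{N-d}\Big(1+\frac{Nh\operatorname{tr}\kappa}{2d}\Big)^{-1}.$$
If $h\operatorname{tr}\kappa\to0$ and $d/N\ge c>0$ along a subsequence, the right side has lower limit at least $1/(1-c)>1$ there. □

## 5.2 Test error and comparison with the OLS estimator

Apply Theorem 2.1 (b) to each eigenvector, sum with weights $\lambda_i$, and use (2.1). The mean squared prediction error on a fresh data point is then
$$\sigma_\varepsilon^2+\mathbb E\big[|\chi^*_k-\theta|_\kappa^2\,\big|\,x\big]=\sigma_\varepsilon^2\,\frac{Nh_*}\tau\,\Big(1+\mathcal O_{\mathbb P}\big(\sqrt{\Lambda\rho}\big)\Big).$$

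The asymptotic covariance of the cycle average is a scalar multiple of the OLS value $\sigma_\varepsilon^2\kappa^{-1}/(N-d)$. The factor is
$$\frac{(N-d)h_*}\tau=\frac{N-d}{N-\operatorname{tr}\big[\frac{\tau\kappa}2\coth\frac{\tau\kappa}2\big]}>1 .$$
In high dimensions this factor need not tend to $1$, so averaging does not restore the efficiency of OLS.

For example, take $\kappa=1$, $N=2d$ and $h=1/d$. Then $h_*=2/d$, and (2.1) becomes $\tau=2(1-e^{-\tau})$, so $\tau\approx1.594$. The formulas give the following values as $d\to\infty$. Variances are per coordinate.

| | Model (1.2) | SGDo | OLS |
|---|---|---|---|
| Variance of one iterate, in units of $\sigma_\varepsilon^2/N$ | 1.31 | 3.02 | 2 |
| Variance of the cycle average, same units | 1 | 2.51 | 2 |
| Test error of one iterate, in units of $\sigma_\varepsilon^2$ | 1.66 | 2.51 | 2 |

Here the uncorrected model underestimates the variance by more than a factor of two. Its prediction is even below the Gauss–Markov bound.

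# 6 Conclusion and Outlook

For linear regression, an equation driven by epoched Brownian motion describes the linear statistics of the limit cycle of SGDo, with an explicit error bound, up to dimensions proportional to the sample size. Its parameters must be $(h_*,\tau)$ in place of $(h,Nh)$. The hyperbolic cotangent found in [2] persists, and the original formula is the special case of low dimension and small learning rate.

The theorem requires $h\|\kappa\|$ to be smaller than an inverse power of $\log N$, and it does not cover the critical cases $d/N\to1$ and $h\operatorname{tr}\kappa\to2$. The proof also relies on the fixed data order and on the energy identity of Lemma 3.1. Whether two scalar corrections still suffice under random reshuffling, or for generalized linear models, is a question we leave open.
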